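\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathbb{S}^d}
\newcommand{\Cl}[1]{\mathbb{A}_{#1}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\Ksim}{\mathcal{K}^{\triangle}}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t^{\mathsf{mix}}}
\newcommand{\cost}{\mathrm{cost}}
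\newcommand{\reg}{\mathbf{regret}}
\newcommand{\Block}{\texttt{BlockGPC}}
\newcommand{\Switch}{\texttt{SwitchGPC}}
\newcommand{\GPCS}{\texttt{GPC-Simplex}}

\title{Optimal Regret for Online Control in Population Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population that is subject to interventions and adversarial arrivals can be modelled as a dynamical system on the simplex $\Delta^d$. For this model, Golowich, Hazan, Lu, Rohatgi and Sun stated a regret bound of $\tilde O(\tau^{7/2}\sqrt{dT})$ over $T$ steps against linear policies with mixing time at most $\tau$.

We give a polynomial-time controller with expected regret $O(\sqrt{\tau T(d\log d+\log T)})$, simultaneously for all $\tau$. When $\tau$ is known and the strength of the control is fixed, a deterministic controller achieves $O(\sqrt{\tau Td\log d})$, and we prove a lower bound that matches this up to a universal constant. When the strength may vary, we show that deterministic controllers can be forced to incur linear regret, so the earlier bound does not hold in its stated generality. Finally, we show that $\sqrt T$ regret is impossible if the strength of the perturbations is hidden, which answers a question from the same work.
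\end{abstract}

\section{Introduction}

A population divided into $d$ categories, such as the compartments of an epidemic model or the strategies of an evolutionary game, is described by a probability vector. Individuals move between categories, newcomers arrive, and a planner intervenes on part of the population. \citet{golowich24} captured these three effects in the \emph{simplex linear dynamical system} (simplex LDS)
\begin{equation}\label{eq:dyn}
x_{t+1}=(1-\gamma_t)\big[(1-\|u_t\|_1)Ax_t+Bu_t\big]+\gamma_tw_t .
\end{equation}
Here $A$ and $B$ are known stochastic matrices. The control $u_t\ge0$ reaches a fraction $\|u_t\|_1$ of the population, called its \emph{strength}. A fraction $\gamma_t$ of the next population consists of newcomers, whose distribution $w_t$ is adversarial.

\paragraph{Online control of a population.}
The planner pays a convex cost $c_t(x_t,u_t)$ that is revealed only after $u_t$ has been chosen. Since mass is conserved, no policy drives the state to zero, and the usual benchmark of strongly stabilizing policies \citep{agarwal19} is empty. \citet{golowich24} replaced it by the class $\Ksim_\tau$ of linear policies whose closed loop is a Markov chain with mixing time at most $\tau$. Their main theorem states that a deterministic algorithm, \GPCS, has regret $\tilde O(L\tau^{7/2}\sqrt{dT})$ against $\Ksim_\tau$ for $L$-Lipschitz costs. This bound is informative only when $T\gg d\tau^7$. The algorithm also has to know $\tau$ and to observe $\gamma_t$.

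Any attempt to sharpen this theorem meets an obstacle. The term $\|u_t\|_1Ax_t$ in \eqref{eq:dyn} is bilinear, so an average of two feasible trajectories need not be feasible. An adversary can exploit this.

\begin{theorem}[Informal statement of Theorem~\ref{thm:det}]\label{thm:det-informal}
There is a simplex LDS with three states, in which the control strength ranges over $[0,1]$, such that every deterministic controller has regret $\Omega(T)$ against $\Ksim_2$ for some sequence of affine costs.
\end{theorem}

Consequently, the main theorem of \citet[Theorem~7]{golowich24} cannot hold for all the control sets that it allows. Its proof applies a guarantee for convex losses to surrogate losses that contain powers of $1-\|p\|_1$, where $\|p\|_1$ is the strength, and these losses are not convex in general. The difficulty disappears when the strength is fixed. In this paper we treat both cases: we learn the direction of the control by convex optimization, and its strength by randomization.

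\subsection{Our Results}

\paragraph{The optimal regret.}
Our main result lowers the exponent of the mixing time from $7/2$ to $1/2$, and does not require the mixing time as an input.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Against an oblivious adversary, a randomized polynomial-time controller has expected regret $O\big(L\sqrt{\tau T(d\log d+\log T)}\big)$ with respect to $\Ksim_\tau$, for every $\tau$ at once. If the strength is fixed and $\tau$ is given, a deterministic polynomial-time controller has regret $O\big(L\sqrt{\tau Td\log d}\big)$.
\end{theorem}

We also prove a lower bound of $\Omega(L\min\{T,\sqrt{\tau Td\log d}\})$ for all $d\ge7$ and all $\tau,T$ (Theorem~\ref{thm:lb}). The minimax regret for simplex LDSs with fixed strength is therefore
\[
\Theta\Big(L\min\big\{T,\sqrt{\tau\,T\,d\log d}\big\}\Big),
\]
with no hidden logarithms. The same rate holds over all simplex LDSs, and without knowledge of $\tau$, whenever $T\le d^{O(d)}$. For longer horizons our bounds for that larger problem differ by a factor of order $\sqrt{\log T/(d\log d)}$.

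\paragraph{The observation model.}
\citet[Appendix~B]{golowich24} ask whether the controller really needs to observe $\gamma_t$. For $\sqrt T$ regret it does. If $\gamma_t$ is hidden, every randomized controller can be forced to incur expected regret $\Omega(T^{2/3}/\log T)$, already for $d=3$ and $\tau=2$ (Theorem~\ref{thm:hidden}).

\subsection{Related work}

\paragraph{Control in population dynamics.}
We take from \citet{golowich24} the model, the comparator class, the weights $\lambda_{t,i}$ in \eqref{eq:lambda}, and the idea of adding a learned constant term to a disturbance-action policy. We do not rely on their theorems. \citet{lu25} study partial observations with fixed strength, and obtain regret $\tilde O(L\tau^4d^{6.5}\sqrt T)$ against linear policies. We know of no earlier lower bound for this model that identifies the dependence on $d$ and $\tau$.

\paragraph{Online non-stochastic control.}
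The Gradient Perturbation Controller of \citet{agarwal19} learns disturbance-action policies through online convex optimization with memory \citep{anava15}. \citet{kumar23} analyze such policies without truncating their memory. \citet{xu26} reduces online control to online learning with switching costs by tracking simulated trajectories. For linear policies with decay margin $1/\tau$, that work obtains regret $O(\tau\sqrt{dT})$, treating the cost of moving between trajectories as a constant. Its setting has linear dynamics and unconstrained inputs, and does not include \eqref{eq:dyn}, where the cost of moving can itself be of order $\tau$. \citet{asgari26} find the minimax regret $\Theta(\sqrt T\min\{T,\tau\}^{3/2})$ for a different model, scalar storage with retention time $\tau$.

\paragraph{Switching between policies.}
Following one simulated policy and switching rarely is an established technique \citep{geulen10,abbasi13,xu26}. Applied to a net of $\Ksim_\tau$, which has $T^{O(d^2)}$ points, it leads to regret $\tilde O(Ld\sqrt{\tau T})$ in exponential time. Our bound is smaller by a factor $\sqrt d$, up to logarithms, and takes polynomial time. We use switching only for two scalar parameters. Our switching rule combines the Prod update with several learning rates \citep{gaillard14} with the corrected losses of multi-scale experts algorithms \citep{bubeck19,chen21}. Updating in blocks to control memory is also standard \citep{arora12}. The main new ingredient of the upper bound is Lemma~\ref{lem:cohort}, which shows that in a population the blocks cost nothing.

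\section{Definitions and setup}

\paragraph{Notation.}
Throughout, $d\ge2$. We write $\Delta^d$ for the probability simplex in $\R^d$, $\St$ for the $d\times d$ column-stochastic matrices, $e_j$ for the standard basis vectors, and $\one$ for the all-ones vector. The $\ell_1$ operator norm is $\|X\|_{1\to1}=\max_j\|Xe_j\|_1$, and $(y)_+=\max\{y,0\}$. For a matrix $X$ whose columns have equal sums, its \emph{Dobrushin coefficient} is
\[
\delta(X):=\max\{\|Xv\|_1:\ \one^\top v=0,\ \|v\|_1=1\}.
\]

\subsection{Dynamical systems}

\begin{definition}[Simplex LDS; \citealp{golowich24}]
A simplex LDS consists of matrices $A,B\in\St$, a control set $\MI=\bigcup_{a\in[\alo,\ahi]}a\Delta^d$ with $0\le\alo\le\ahi\le1$, an initial state $x_1\in\Delta^d$, perturbations $(\gamma_t,w_t)\in[0,1]\times\Delta^d$, and costs $c_t:\Delta^d\times\MI\to\R$. The state follows \eqref{eq:dyn}. We say that the system has \emph{fixed strength} if $\alo=\ahi$.
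\end{definition}

\begin{assumption}\label{asm:cost}
Each $c_t$ is convex, and $|c_t(x,u)-c_t(x',u')|\le L(\|x-x'\|_1+\|u-u'\|_1)$ on its domain.
\end{assumption}

\paragraph{Online control.}
The controller knows $A,B,\MI,x_1,L$ and $T$. At time $t$ it plays $u_t\in\MI$, and afterwards it sees $c_t$, $\gamma_t$ and $x_{t+1}$. It can then solve \eqref{eq:dyn} for $w_t$. (If $\gamma_t=0$, the value of $w_t$ is immaterial and we take $w_t=e_1$.) Unless we say otherwise, the adversary is \emph{oblivious}: the perturbations and costs are fixed before play begins.

Infimal convolution with $L\|\cdot\|_1$ extends $c_t$ to a convex $L$-Lipschitz function on $\R^{2d}$. So $c_t$ has, at every point, a subgradient of $\ell_\infty$ norm at most $L$. We always use such subgradients, and running times count a value or subgradient query as one operation.

\subsection{Comparator class and mixing}

A linear policy of strength $a\in[\alo,\ahi]$ is a map $x\mapsto Kx$ with $K=aP$ and $P\in\St$. Its trajectory $(x_t(K),u_t(K))$ satisfies
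\[
x_{t+1}(K)=(1-\gamma_t)\Cl Kx_t(K)+\gamma_tw_t,\qquad \Cl K:=F_a+BK\in\St,\qquad F_a:=(1-a)A .
\]

\begin{definition}[Mixing policies; \citealp{golowich24}]
If $X\in\St$ has a unique stationary distribution $\pi$, then $\tmix(X)$ is the least $k\ge1$ with $\|X^kp-\pi\|_1\le1/4$ for all $p\in\Delta^d$. If there is no such $\pi$ or $k$, then $\tmix(X)=\infty$. For an integer $\tau\ge1$, the class $\Ksim_\tau$ consists of the linear policies with $\tmix(\Cl K)\le\tau$.
\end{definition}

For a policy or algorithm, $\cost(\cdot)$ denotes $\sum_{t=1}^Tc_t(x_t,u_t)$ along its own trajectory. The regret of an algorithm is $\reg_\tau:=\cost(\mathtt{Alg})-\inf_{K\in\Ksim_\tau}\cost(K)$. It never exceeds $4LT$.

\begin{definition}
A pair $(a,\tau)$ is \emph{admissible} if $\delta(F_a^\tau)\le3/4$.
\end{definition}

Admissibility says that controls of strength $a$ make the system forget its state on the time scale $\tau$. It holds whenever some policy of strength $a$ lies in $\Ksim_\tau$ (Lemma~\ref{lem:forget}).

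\section{Online Algorithm and Theoretical Guarantee}

\paragraph{Algorithm description.}
The controller has two layers. The inner layer, \Block\ (Algorithm~\ref{alg:block}), is given a pair $(a,\tau)$ and plays only controls of strength $a$. For such controls the dynamics are affine. It runs lazy mirror descent, updating once in each of the blocks
\[
J_k:=\{(k-1)m+1,\dots,km\}\cap[T],\qquad m:=\min\{\tau,\lceil1/a\rceil\},
\]
where $m=\tau$ if $a=0$. The outer layer, \Switch\ (Algorithm~\ref{alg:switch}), simulates one copy of \Block\ for each pair in a grid. It plays the control of a randomly selected copy, and changes its selection rarely.

\paragraph{Parametrization of policies.}
Set $\gamma_0=1$ and $w_0=x_1$. For $1\le s\le t$ and $1\le i\le t$, let
\begin{equation}\label{eq:lambda}
\Gamma_{s,t}:=\prod_{r=s}^{t-1}(1-\gamma_r),\qquad \lambda_{t,i}:=\gamma_{t-i}\Gamma_{t-i+1,t}.
\end{equation}
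We think of $\lambda_{t,i}$ as the share of the population that has age $i$ at time $t$. Directly from the definition,
\begin{equation}\label{eq:mass}
\sum_{i=1}^t\lambda_{t,i}=1,\qquad \Gamma_{s,t}\lambda_{s,i}=\lambda_{t,i+t-s}\quad(i\le s\le t).
\end{equation}
The parameter set is the polytope
\[
\MZ:=\big\{z=(p,D^{[1]},\dots,D^{[T]}):\ p\in\Delta^d,\ \ p\one^\top+D^{[i]}\in\St\text{ for all }i\big\}.
\]
At strength $a$, the parameter $z$ prescribes the control
\[
u_t(z):=a\,v_t(z),\qquad v_t(z):=p+\sum_{i=1}^t\lambda_{t,i}D^{[i]}w_{t-i}=\sum_{i=1}^t\lambda_{t,i}(p\one^\top+D^{[i]})w_{t-i}\in\Delta^d .
\]

\paragraph{Loss functions and regularizer.}
Let $x_t(z)$ be the state reached by playing $u_1(z),\dots,u_{t-1}(z)$, and let $\ell_t(z):=c_t(x_t(z),u_t(z))$. Because $a$ is fixed, $x_t(z)$ is affine in $z$ and $\ell_t$ is convex. We write $\nabla\ell_t$ for the subgradient given by the chain rule. With $\Lambda_d:=1+\ln d$ and $r:=1+1/\Lambda_d$, define
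\[
\|z\|^2:=m\|p\|_1^2+\sum_{i,j}\|D^{[i]}e_j\|_1^2,\qquad
R(z):=4\Lambda_d\Big(m\|p\|_r^2+\sum_{i,j}\|D^{[i]}e_j\|_r^2\Big).
\]

\begin{algorithm}[t]
\caption{\Block$(a,\tau)$}\label{alg:block}
\begin{algorithmic}[1]
\State Set $\eta:=\sqrt{d\Lambda_d\tau/T}\,/(7L)$.
\For{$k=1,\dots,\lceil T/m\rceil$}
\State Compute $z_k:=\arg\min_{z\in\MZ}\ \eta\sum_{l<k}\langle g_l,z\rangle+R(z)$.
\State For each $t\in J_k$, play $u_t(z_k)$ and record $c_t,\gamma_t,w_t$.
\State Set $g_k:=\sum_{t\in J_k}\nabla\ell_t(z_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{The grid.}
Let $\Lambda_T:=\ln(9T^3)$. Let $\ME$ be the set of admissible pairs $\nu=(a_\nu,\tau_\nu)$ such that
\[
a_\nu\in\Big\{\alo+\tfrac{j}{8T}(\ahi-\alo):\ j=0,\dots,8T\Big\},\qquad \tau_\nu\in\{1,2,4,\dots\},\qquad \tau_\nu\Lambda_T\le T .
\]
If $\ME$ is empty, \Switch\ plays arbitrary controls.

\begin{algorithm}[t]
\caption{\Switch}\label{alg:switch}
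\begin{algorithmic}[1]
\State For each $\nu\in\ME$, start a simulation $(x_t^\nu,u_t^\nu)_t$ of \Block$(\nu)$, and set $\kappa_\nu:=\frac14\sqrt{\Lambda_T/(\tau_\nu T)}$.
\State Let $q_1$ put mass $1/(T|\ME|)$ on every pair, and the remaining mass on a pair with least $\tau_\nu$.
\State Draw $\nu_1\sim q_1$.
\For{$t=1,\dots,T$}
\State Play $u_t:=u_t^{\nu_t}$. Pass $c_t,\gamma_t,w_t$ to all simulations.
\State Set $h_{t,\nu}:=c_t(x_t^\nu,u_t^\nu)/(4L)+4\tau_\nu\kappa_\nu$ and $\mu_t:=\sum_\nu q_{t,\nu}\kappa_\nu h_{t,\nu}\big/\sum_\nu q_{t,\nu}\kappa_\nu$.
\State Update $q_{t+1,\nu}:=q_{t,\nu}\big(1+\kappa_\nu(\mu_t-h_{t,\nu})\big)$.
\State With probability $\min\{1,q_{t+1,\nu_t}/q_{t,\nu_t}\}$, set $\nu_{t+1}:=\nu_t$.
\State Otherwise draw $\nu_{t+1}$ with probabilities proportional to $(q_{t+1,\nu}-q_{t,\nu})_+$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Main guarantee and proof overview.}

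\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every simplex LDS that satisfies Assumption~\ref{asm:cost}.
\begin{enumerate}
\item[(a)] For every $\tau\ge1$, the algorithm \Switch, which is not given $\tau$, satisfies
\[
\E[\reg_\tau]\le C\,L\sqrt{\tau T(d\ln d+\ln T)} .
\]
\item[(b)] If $\alo=\ahi=a$, then the deterministic algorithm \Block$(a,\tau)$ satisfies
\[
\reg_\tau\le C\,L\sqrt{\tau Td\ln d},
\]
even against an adaptive adversary.
\end{enumerate}
Both algorithms run in time $\mathrm{poly}(d,T)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Every policy in $\Ksim_\tau$ is represented exactly by a parameter with $R(z)=O(d\tau\log d)$. The system remembers a control for about $m$ steps, and memory of this length normally multiplies the regret by $\sqrt m$. However, a control reaches only an $O(1/m)$ fraction of the population, and each individual passes through each age only once. As a result $\ell_t$ is $O(L/\sqrt m)$-Lipschitz, and the two factors of $\sqrt m$ cancel. In the outer layer, switching to a copy $\nu$ costs $O(L\tau_\nu)$. The term $4\tau_\nu\kappa_\nu$ charges this cost to $\nu$ itself, so slow copies do not harm the guarantee against fast policies.

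\paragraph{Lower bounds.}
The following three results are proved in Appendix~\ref{app:lb}. The first shows that the rate in Theorem~\ref{thm:main}(b) is optimal.

\begin{theorem}\label{thm:lb}
There is a universal constant $c>0$ with the following property. For all $d\ge7$, $\tau,T\ge1$ and $L>0$, there is a simplex LDS with fixed strength, deterministic perturbations, and random linear $L$-Lipschitz costs, on which every randomized controller satisfies
\[
\E[\reg_\tau]\ge c\,L\min\big\{T,\sqrt{\tau Td\ln d}\big\}.
\]
\end{theorem}

The other two show that Theorem~\ref{thm:main}(a) needs randomization, an oblivious adversary, and access to $\gamma_t$. Both concern the three-state system
\begin{equation}\label{eq:three}
A=\begin{pmatrix}0&0&0\\1&0&0\\0&1&1\end{pmatrix},\qquad B=e_1\one^\top,\qquad [\alo,\ahi]=[0,1],\qquad x_1=e_3 .
\end{equation}

\begin{theorem}\label{thm:det}
Consider \eqref{eq:three} with $\gamma_t\equiv0$ and $T\ge3$. An adversary that chooses an affine $1$-Lipschitz cost $c_t$ after seeing $x_t$ can force $\reg_2\ge(T-2)/4$ for every sequence of controls. In particular, every deterministic controller incurs this regret on some obliviously chosen sequence of costs.
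\end{theorem}

\begin{theorem}\label{thm:hidden}
For all sufficiently large $T$, there is a distribution over oblivious perturbations and affine $1$-Lipschitz costs for \eqref{eq:three} with the following property. Every randomized controller that observes the states and cost functions, but not $(\gamma_t)_t$, has $\E[\reg_2]=\Omega(T^{2/3}/\log T)$.
\end{theorem}

\appendix

\section{Additional preliminaries}

Matrices with equal column sums preserve the subspace $\{v:\one^\top v=0\}$. On these matrices $\delta$ is therefore a submultiplicative seminorm, and $\delta(X)\le\|X\|_{1\to1}$. Every unit vector of this subspace has the form $(p-p')/2$ with $p,p'\in\Delta^d$. Hence $\delta(X)=\frac12\max_{i,j}\|X(e_i-e_j)\|_1$, which is easy to compute, and for $X\in\St$,
\begin{equation}\label{eq:mixdelta}
\tmix(X)\le\tau\quad\Longrightarrow\quad\delta(X^\tau)\le1/4 .
\end{equation}

\begin{lemma}[Forgetting]\label{lem:forget}
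If a policy $K$ of strength $a$ satisfies $\delta(\Cl K^\tau)\le1/2$, then $(a,\tau)$ is admissible. For every admissible pair, the block length $m$ satisfies $am\le2$, and
\[
\delta(F_a^k)\le(3/4)^{\lfloor k/m\rfloor}\qquad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}
Let $s=(1-a)^\tau$. Expanding $(F_a+BK)^\tau$ shows that $\Cl K^\tau-F_a^\tau$ is entrywise nonnegative, and its columns sum to $1-s$. Thus $\delta(F_a^\tau)\le\frac12+(1-s)$. Also $\delta(F_a^\tau)\le s$. The average of these two bounds is $3/4$.

Next, $am\le a\lceil1/a\rceil\le2$ if $a>0$. If $m=\tau$, then $\delta(F_a^m)\le3/4$ by admissibility. Otherwise $m\ge1/a$ and $\delta(F_a^m)\le(1-a)^m\le1/e$. Submultiplicativity completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Overview.}
We bound the regret by
\[
\boxed{\text{Mirror descent regret}}+\boxed{\text{Memory mismatch}}+\boxed{\text{Switching}}+\boxed{\text{Rounding}}\,.
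\]
The first two terms concern a single copy of \Block, and Lemma~\ref{lem:block} bounds their sum. The third compares \Switch\ with that copy (Lemma~\ref{lem:switch}). The fourth comes from moving the comparator's strength to the grid (Lemma~\ref{lem:round}).

\subsection{Preliminaries on mirror descent}

\begin{fact}[\citealp{ball94}; see also \citealp{shalev12}]
For $1<r\le2$, the function $y\mapsto\|y\|_r^2/(2(r-1))$ is $1$-strongly convex on $\R^d$ with respect to $\|\cdot\|_r$.
\end{fact}

For our choice of $r$, the function $4\Lambda_d\|y\|_r^2$ is thus $8$-strongly convex with respect to $\|\cdot\|_r$. Moreover $\|y\|_r\le\|y\|_1\le d^{1-1/r}\|y\|_r\le e\|y\|_r$, and $e^2<8$. Summing over the components of $z$ shows that
\begin{equation}\label{eq:R}
R\text{ is $1$-strongly convex with respect to }\|\cdot\|,\qquad 0\le R(z)\le4\Lambda_d\|z\|^2 .
\end{equation}
We need the standard guarantee for lazy mirror descent in the following form.

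\begin{lemma}\label{lem:md}
Let $n=\lceil T/m\rceil$. Suppose that $\langle g_k,z-z'\rangle\le G\|z-z'\|$ for all $k\le n$ and all $z,z'\in\MZ$. Then $\|z_k-z_{k+1}\|\le\eta G$ for all $k\le n$, and for every $z\in\MZ$,
\[
\sum_{k=1}^n\langle g_k,z_k-z\rangle\le R(z)/\eta+\eta nG^2 .
\]
\end{lemma}

\begin{proof}
Let $\Phi_k=\eta\sum_{l<k}\langle g_l,\cdot\rangle+R$, so that $z_k$ minimizes $\Phi_k$ on $\MZ$; this also defines $z_{n+1}$. By strong convexity, both $\Phi_k(z_{k+1})-\Phi_k(z_k)$ and $\Phi_{k+1}(z_k)-\Phi_{k+1}(z_{k+1})$ are at least $\frac12\|z_k-z_{k+1}\|^2$. Adding them gives $\|z_k-z_{k+1}\|^2\le\eta\langle g_k,z_k-z_{k+1}\rangle$, which proves the first claim.

Next, $\eta\langle g_k,z_{k+1}\rangle\le\Phi_{k+1}(z_{k+1})-\Phi_k(z_k)$. We sum over $k$ and use $\Phi_{n+1}(z_{n+1})\le\Phi_{n+1}(z)$ and $\Phi_1\ge0$ to get $\eta\sum_k\langle g_k,z_{k+1}-z\rangle\le R(z)$. Finally, $\langle g_k,z_k-z_{k+1}\rangle\le\eta G^2$.
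\end{proof}

\subsection{Representation of linear policies}

\begin{lemma}[Representation]\label{lem:rep}
Let $K=aP$ satisfy $\delta(\Cl K^\tau)\le1/2$. There is $z^\star\in\MZ$ with $R(z^\star)\le24\,d\Lambda_d\tau$ such that $(x_t(z^\star),u_t(z^\star))=(x_t(K),u_t(K))$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $\pi$ be a stationary distribution of $\Cl K$. Define $z^\star\in\MZ$ by $p=P\pi$ and $D^{[i]}=P\Cl K^{i-1}-p\one^\top$. Unrolling the closed loop gives $x_t(K)=\sum_{i\le t}\lambda_{t,i}\Cl K^{i-1}w_{t-i}$. Hence $u_t(K)=av_t(z^\star)$ for all $t$, and so the states agree too.

The column $D^{[i]}e_j=P\Cl K^{i-1}(e_j-\pi)$ has $\ell_1$ norm at most $2\cdot2^{-\lfloor(i-1)/\tau\rfloor}$. Since $m\le\tau$ and $d\ge2$, we get $\|z^\star\|^2\le m+\frac{16}3d\tau\le6d\tau$. Now apply \eqref{eq:R}.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $K=aP\in\Ksim_\tau$ with $\tau\le T$. Let $K'=a'P$, where $a'\in[\alo,\ahi]$ and $|a'-a|\le1/(8T)$. Then $\delta(\Cl{K'}^\tau)\le1/2$ and $\cost(K')\le\cost(K)+L\tau$.
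\end{lemma}

\begin{proof}
The matrix $X=\Cl{K'}-\Cl K=(a'-a)(BP-A)$ has zero column sums, and $\|X\|_{1\to1}\le1/(4T)$. By telescoping, $\|\Cl{K'}^\tau-\Cl K^\tau\|_{1\to1}\le\tau/(4T)\le1/4$. Together with \eqref{eq:mixdelta}, this gives the first claim.

The difference $y_t=x_t(K')-x_t(K)$ satisfies $y_1=0$ and $y_{t+1}=(1-\gamma_t)(\Cl Ky_t+Xx_t(K'))$. Therefore
\[
\|y_t\|_1\le\frac1{4T}\sum_{k\ge0}\delta(\Cl K^k)\le\frac1{4T}\sum_{k\ge0}4^{-\lfloor k/\tau\rfloor}=\frac{\tau}{3T}.
\]
The controls differ by at most $\|y_t\|_1+1/(8T)$. So the total costs differ by at most $L(2\tau/3+1/8)\le L\tau$.
\end{proof}

\subsection{Bounding the memory mismatch error}

Each term of the sum in the next lemma can be as large as $\|z-z'\|$, but the sum of $m$ terms is only of order $\sqrt m\,\|z-z'\|$.

\begin{lemma}[Cohort inequality]\label{lem:cohort}
For all $t\le T$, all $J\subseteq[t]$ with $|J|\le m$, and all $z,z'\in\MZ$,
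\[
\sum_{s\in J}\Gamma_{s,t}\|v_s(z)-v_s(z')\|_1\le\sqrt{2m}\,\|z-z'\| .
\]
\end{lemma}

\begin{proof}
Write $z-z'=(p,D^{[1]},\dots,D^{[T]})$. Put $b_i=\|D^{[i]}\|_{1\to1}$ for $i\in[T]$, and $b_i=0$ for $i\le0$. By the second identity in \eqref{eq:mass}, the left side is at most
\[
m\|p\|_1+\sum_{s\in J}\sum_{i=1}^s\lambda_{t,i+t-s}\,b_i=m\|p\|_1+\sum_{n=1}^t\lambda_{t,n}\sum_{s\in J}b_{n-t+s}.
\]
For fixed $n$, the inner sum runs over at most $m$ distinct indices, so it is at most $\sqrt m\,\|b\|_2$. The weights $\lambda_{t,n}$ sum to one. The whole expression is therefore at most $\sqrt m\,(\sqrt m\,\|p\|_1+\|b\|_2)$. Since $m\|p\|_1^2+\|b\|_2^2\le\|z-z'\|^2$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}[Sensitivity]\label{lem:sens}
Let $(a,\tau)$ be admissible, and let $(z_l)_l$ and $(z'_l)_l$ be any sequences in $\MZ$. Let $(x_t,u_t)$ and $(x'_t,u'_t)$ be the trajectories that use $z_l$ and $z'_l$, respectively, throughout block $J_l$. Then for $t\in J_k$,
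\[
\|x_t-x'_t\|_1+\|u_t-u'_t\|_1\le\frac3{\sqrt m}\sum_{l=1}^k(3/4)^{(k-l-1)_+}\|z_l-z'_l\| .
\]
\end{lemma}

\begin{proof}
For $s\in J_l$, let $y_s=v_s(z_l)-v_s(z'_l)$. Both trajectories have strength $a$ at all times, so
\[
u_t-u'_t=a\Gamma_{t,t}\,y_t,\qquad x_t-x'_t=\sum_{s<t}a\Gamma_{s,t}F_a^{t-1-s}By_s .
\]
The vector $By_s$ has zero sum and $\ell_1$ norm at most $\|y_s\|_1$. If $s\in J_l$ and $s<t$, then $t-1-s\ge(k-l-1)_+m$. By Lemma~\ref{lem:forget}, the quantity to be bounded is at most
\[
\sum_{l=1}^k(3/4)^{(k-l-1)_+}\;a\sum_{s\in J_l\cap[t]}\Gamma_{s,t}\|y_s\|_1 .
\]
Apply Lemma~\ref{lem:cohort} to each block, and use $a\sqrt{2m}\le2\sqrt2/\sqrt m\le3/\sqrt m$.
\end{proof}

\begin{lemma}[Regret at a fixed strength]\label{lem:block}
Let $\tau\le T$, and let $K$ be a policy of strength $a$ with $\delta(\Cl K^\tau)\le1/2$. Then
\[
\cost(\Block(a,\tau))-\cost(K)\le336\,L\sqrt{d\Lambda_d\tau T}.
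\]
\end{lemma}

\begin{proof}
The pair $(a,\tau)$ is admissible by Lemma~\ref{lem:forget}. Apply Lemma~\ref{lem:sens} to two constant sequences. Since $\sum_{h\ge0}(3/4)^{(h-1)_+}=5$, for all $z,z'\in\MZ$ we obtain
\[
\langle\nabla\ell_t(z_k),z-z'\rangle\le L\big(\|x_t(z)-x_t(z')\|_1+\|u_t(z)-u_t(z')\|_1\big)\le\frac{15L}{\sqrt m}\|z-z'\| .
\]
So Lemma~\ref{lem:md} applies with $G=15L\sqrt m$. Take $z^\star$ from Lemma~\ref{lem:rep}. By convexity of $\ell_t$ and the bound $m\lceil T/m\rceil\le2T$,
\begin{equation}\label{eq:surrogate}
\sum_k\sum_{t\in J_k}\ell_t(z_k)-\cost(K)\le\sum_k\langle g_k,z_k-z^\star\rangle\le\frac{24\,d\Lambda_d\tau}{\eta}+450\,\eta L^2T .
\end{equation}

Now fix $t\in J_k$. Apply Lemma~\ref{lem:sens} to the algorithm's iterates and the constant sequence $z_k$. Since $\|z_l-z_k\|\le(k-l)\eta G$, the memory mismatch is
\[
c_t(x_t,u_t)-\ell_t(z_k)\le\frac{3L}{\sqrt m}\,\eta G\sum_{h\ge1}h(3/4)^{h-1}=720\,\eta L^2 .
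\]
Summing over $t$ and adding \eqref{eq:surrogate} gives $24\,d\Lambda_d\tau/\eta+1170\,\eta L^2T$. For our $\eta$, this equals $(168+1170/7)L\sqrt{d\Lambda_d\tau T}$.
\end{proof}

\subsection{Bounding the switching error}

\begin{lemma}[Switching]\label{lem:switch}
For every $\nu^\star\in\ME$,
\[
\E[\cost(\Switch)]\le\cost(\Block(\nu^\star))+40\,L\sqrt{\tau_{\nu^\star}T\Lambda_T}.
\]
\end{lemma}

\begin{proof}
\emph{The weights.} The controller recovers the perturbations exactly, whatever it plays. As the adversary is oblivious, the simulations and the weights $q_t$ are deterministic. The condition $\tau_\nu\Lambda_T\le T$ gives $\kappa_\nu\le\tau_\nu\kappa_\nu\le1/4$. The values of $c_t$ span at most $4L$, so the numbers $(h_{t,\nu})_\nu$ lie in an interval of length $2$. Their weighted average $\mu_t$ thus satisfies $|\mu_t-h_{t,\nu}|\le2$, and the weights stay positive. By the choice of $\mu_t$, they continue to sum to one. By induction, the sampling rule gives $\nu_t\sim q_t$ and
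\begin{equation}\label{eq:enter}
\Pr[\nu_{t+1}=\nu\ne\nu_t]=(q_{t+1,\nu}-q_{t,\nu})_+\le2\kappa_\nu q_{t,\nu}.
\end{equation}

\emph{The cost of a switch.} Consider a maximal time interval on which $\nu_t=\nu$, and let $s$ be its first step. On this interval the real system and the simulation receive the same controls, of strength $a_\nu$. Hence $x_t-x_t^\nu=\Gamma_{s,t}F_{a_\nu}^{t-s}(x_s-x_s^\nu)$. By Lemma~\ref{lem:forget}, the sum of $\|x_t-x_t^\nu\|_1$ over the interval is at most $2\sum_{k\ge0}(3/4)^{\lfloor k/\tau_\nu\rfloor}=8\tau_\nu$. It is zero if $s=1$. With \eqref{eq:enter}, this yields
\begin{equation}\label{eq:sw1}
\E[\cost(\Switch)]\le\sum_{t=1}^T\sum_\nu q_{t,\nu}\big(c_t(x_t^\nu,u_t^\nu)+16L\tau_\nu\kappa_\nu\big)=4L\sum_{t=1}^T\langle q_t,h_t\rangle .
\end{equation}

\emph{The regret of the weights.} Write $\kappa=\kappa_{\nu^\star}$, $\tau=\tau_{\nu^\star}$ and $\bar\kappa=\max_\nu\kappa_\nu$. The update satisfies $\sum_\nu(q_{t,\nu}-q_{t+1,\nu})/\kappa_\nu=\langle q_t,h_t\rangle-\mu_t$. All the rates are at least $\bar\kappa/\sqrt T$, so by the choice of $q_1$,
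\begin{equation}\label{eq:sw2}
\sum_{t=1}^T\big(\langle q_t,h_t\rangle-\mu_t\big)\le\sum_\nu\frac{q_{1,\nu}}{\kappa_\nu}\le\frac1{\bar\kappa}+\frac1T\cdot\frac{\sqrt T}{\bar\kappa}\le\frac2\kappa .
\end{equation}
Since $|\ME|\le9T^2$, we have $\ln(q_{T+1,\nu^\star}/q_{1,\nu^\star})\le\Lambda_T$. The inequality $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ then gives
\begin{equation}\label{eq:sw3}
\sum_{t=1}^T(\mu_t-h_{t,\nu^\star})\le\frac{\Lambda_T}\kappa+4\kappa T .
\end{equation}
Combining \eqref{eq:sw1}--\eqref{eq:sw3} with the definition of $h_{t,\nu^\star}$, and using $\Lambda_T\ge2$, the expected excess cost is at most
\[
4L\Big(\frac{\Lambda_T+2}\kappa+4\kappa T+4\tau\kappa T\Big)\le4L\Big(\frac{2\Lambda_T}{\kappa}+8\tau\kappa T\Big)=40\,L\sqrt{\tau T\Lambda_T}.\qedhere
\]
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\tau\le T$, part (b) follows from \eqref{eq:mixdelta} and Lemma~\ref{lem:block}. Otherwise it follows from $\reg_\tau\le4LT$. The bound holds for every sequence of costs and perturbations, so it also holds when they are chosen adaptively.

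For part (a), fix $K=aP\in\Ksim_\tau$, and let $\tau'$ be the power of two in $[\tau,2\tau)$. If $\tau'\Lambda_T>T$, the regret is at most $4LT\le4L\sqrt{\tau'T\Lambda_T}$. Otherwise, let $a'$ be the grid point nearest to $a$, and let $K'=a'P$. Lemma~\ref{lem:round} gives $\delta(\Cl{K'}^{\tau'})\le1/2$, so $(a',\tau')\in\ME$ by Lemma~\ref{lem:forget}. Applying Lemmas~\ref{lem:switch}, \ref{lem:block} and~\ref{lem:round} in turn,
\[
\E[\cost(\Switch)]-\cost(K)\le40L\sqrt{\tau'T\Lambda_T}+336L\sqrt{d\Lambda_d\tau'T}+L\tau' .
\]
Since $\tau'\le\sqrt{\tau'T}$ and $\tau'<2\tau$, this proves the bound in (a).

As for the running time, there are $O(T\log T)$ simulations. Each one minimizes at most $T$ explicit strongly convex functions over $\MZ$, which is an affine image of a product of simplices and has dimension $O(d^2T)$. The ellipsoid method finds a feasible point within distance $1/T$ of each minimizer in polynomial time. This accuracy suffices. Indeed, Lemma~\ref{lem:md} still applies to the exact minimizers for the subgradients actually computed. Replacing them by the approximate ones adds $O(L)$ to \eqref{eq:surrogate} and $O(L)$ to the total mismatch.
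\end{proof}

\section{Proof of Lower Bounds}\label{app:lb}

\subsection{Proof of Theorem~\ref{thm:lb}}

We divide time into episodes of length $\Theta(\tau)$. In the first half of an episode, the controller in effect bets on a random sign, and the second half pays out $\Theta(L\tau)$ times the bet. The controller learns the sign as soon as payment begins, and could try to profit from it. To prevent this, we make the costs telescope, as in potential-based reward shaping \citep{ng99}. A linear policy can encode $\Theta(d\log d)$ separate bets, and we count its gain as in \citet{bendavid09}.

Let $n=\lfloor(d-1)/3\rfloor\ge2$, $b=\lfloor\log_2n\rfloor$ and $Q=nb=\Theta(d\log d)$. Fix a surjection $\beta:[n]\to\{\pm1\}^b$. Given $E$ episodes, label them cyclically by the $Q$ pairs in $[n]\times[b]$. Episode $l$ has label $(j_l,i_l)$ and an independent uniform sign $s_l$.

\begin{lemma}\label{lem:bets}
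$\displaystyle\E\min_{f:[n]\to[n]}\sum_{l=1}^Es_l\,\beta_{i_l}(f(j_l))\le-\tfrac12\min\{E,\sqrt{EQ}\}$.
\end{lemma}

\begin{proof}
Let $S_{j,i}$ be the sum of the signs with label $(j,i)$. Since $\beta$ is onto, the minimum equals $-\sum_{j,i}|S_{j,i}|$. If $E\le Q$, this is $-E$. Otherwise every label occurs at least $E/(2Q)$ times. By Khinchin's inequality \citep{szarek76}, a sum of $N$ independent uniform signs has expected absolute value at least $\sqrt{N/2}$. Hence $\sum_{j,i}\E|S_{j,i}|\ge\sqrt{EQ}/2$.
\end{proof}

Among the $d$ states, designate sources $\mathsf s_j$, buffers $\mathsf b_j$ and reservoirs $\mathsf r_j$ for $j\in[n]$, and one sink. For $f:[n]\to[n]$, let $P_f\in\St$ send each $\mathsf s_j$ to $\mathsf b_{f(j)}$, and every other state to the sink. Our comparators are the policies $K_f=aP_f$.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We may assume $\tau\le T$, because replacing $\tau$ by $\min\{\tau,T\}$ can only shrink the comparator class and leaves the claimed bound unchanged.

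\paragraph{Case 1: $\tau\ge12$.}
Let $m=\lfloor\tau/6\rfloor\ge2$, $a=1/m$ and $\MI=a\Delta^d$. The matrix $A$ moves $\mathsf b_j$ to $\mathsf r_j$ with probability $a$, leaves it in place otherwise, and fixes all other states. The matrix $B$ fixes the buffers and sends all other states to the sink.

We have $\Cl{K_f}=(1-a)A+aP_f$, so each step of this chain is a $P_f$-step with probability $a$. After one $P_f$-step the chain never visits a source again, and after a second it is absorbed in the sink. Hence, after $6m$ steps, its $\ell_1$ distance from the sink is at most $2\cdot2(1-a)^{3m}\le4e^{-3}<1/4$. Thus $K_f\in\Ksim_\tau$.

We use $E=\lfloor T/(2m)\rfloor\ge T/(4m)$ episodes of length $2m$, with zero costs afterwards. Consider an episode with label $(j,i)$ and sign $s$, and denote its states by $x_{(0)},\dots,x_{(2m-1)}$. We arrange that $x_{(0)}=e_{\mathsf s_j}$, either by the choice of $x_1$ or by taking $\gamma_t=1$ and $w_t=e_{\mathsf s_j}$ in the last step of the previous episode. All other $\gamma_t$ are zero. Define
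\[
\phi(x):=s\sum_{k=1}^n\beta_i(k)\,x(\mathsf r_k).
\]
The cost at step $h$ of the episode is zero for $h<m$. For $m\le h<2m$, it is
\[
c_{(h)}(x,u):=\frac L2\Big[(2m-h)\,\phi(x)-(2m-h-1)\,\phi(F_ax)\Big].
\]
Write $g=2m-h-1<m$. The coefficients of the bracket have absolute value $1+ga\le2$ on reservoirs, $ga(1-a)\le1$ on buffers, and zero elsewhere. So the cost is $L$-Lipschitz.

The vector $Bu$ has no mass on reservoirs. Hence $\phi(x_{(h+1)})=\phi(F_ax_{(h)})$ for $h<2m-1$, whatever the controls are. The cost of the episode therefore telescopes to $\frac{Lm}2\phi(x_{(m)})$. The controller's state $x_{(m)}$ is determined before any cost that involves $s$ is revealed, so its expected cost is zero.

Under $K_f$, the only reservoir that receives mass is $\mathsf r_{f(j)}$. The chain is there after $m$ steps exactly when it makes a single $P_f$-step, say at step $k$, and then leaves the buffer during the remaining $m-k$ steps. This has probability
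\[
\theta=a(1-a)^{m-1}\sum_{k=1}^m\big(1-(1-a)^{m-k}\big)=(1-a)^{2m-1}\ge\frac1{16}.
\]
So $K_f$ pays $\frac{Lm\theta}2\,s\beta_i(f(j))$ in this episode. By Lemma~\ref{lem:bets},
\[
\E[\reg_\tau]\ge\frac{Lm}{64}\min\{E,\sqrt{EQ}\}\ge\frac L{256}\min\{T,\sqrt{mTQ}\}.
\]
Since $m\ge\tau/12$, the claim follows.

\paragraph{Case 2: $\tau<12$.}
Let $a=1$ and $\MI=\Delta^d$, and let $A$ and $B$ send every state to the sink. Then every policy has mixing time $1$. Use $E=T$ episodes of length one, with $\gamma_t\equiv1$. An episode with label $(j,i)$ and sign $s$ has state $e_{\mathsf s_j}$ and cost $Ls\sum_k\beta_i(k)u(\mathsf b_k)$. The controller's expected cost is zero, while $K_f$ pays $Ls\beta_i(f(j))$. Lemma~\ref{lem:bets} gives expected regret at least $\frac L2\min\{T,\sqrt{TQ}\}$, which suffices because $\tau<12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

In the system \eqref{eq:three}, a control matters only through its strength $a_t=\one^\top u_t$. If $\gamma_t=0$, then
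\begin{equation}\label{eq:three-dyn}
x_{t+1}(1)=a_t,\qquad x_{t+1}(2)=(1-a_t)\,x_t(1).
\end{equation}
On vectors with zero sum, $\Cl K$ acts as $(1-a)A$, and $A^2=e_3\one^\top$ annihilates such vectors. So every linear policy belongs to $\Ksim_2$. Notice that a constant strength $a$ leads to $x_t(2)=a(1-a)$, which is strictly concave in $a$.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $c_1=0$. For $t\ge2$, let $s_t\in\{\pm1\}$ be the sign of $x_t(1)-\frac12$, with ties broken arbitrarily, and let
\[
c_t(x,u):=x(2)+s_t\big(x(1)-\tfrac12\big).
\]
For $t\ge2$, a policy of strength $0$ is in state $e_3$ and a policy of strength $1$ is in state $e_1$. Their total costs add up to zero, so one of the two is nonpositive.

Put $b_t=|a_t-\frac12|$. Then $(1-a_t)a_{t-1}\ge(\frac12-b_t)(\frac12-b_{t-1})\ge\frac14-\frac12(b_t+b_{t-1})$. By \eqref{eq:three-dyn}, the controller pays
\[
\sum_{t=1}^{T-1}b_t+\sum_{t=2}^{T-1}(1-a_t)a_{t-1}\ge\frac{T-2}4 .
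\]
If the controller is deterministic, the signs $s_t$ can be computed in advance by simulating it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hidden}}

The cost $x(2)$ penalizes changes of strength. We hide a bit in the sequence $(\gamma_t)_t$ in such a way that it can be learned only by changing the strength many times. The noise that hides it is the multi-scale random walk of \citet{dekel14}, and the information argument adapts theirs to continuous actions.

\paragraph{The construction.}
Set
\[
N=\lfloor(T-2)/2\rfloor,\qquad h=\log_2T,\qquad \sigma=\frac1{32h},\qquad \eps=\frac1{64hT^{1/3}} .
\]
For $n\in[N]$, let $n^-$ be $n$ minus the largest power of two that divides $n$. Let $W_0=0$ and $W_n=W_{n^-}+\xi_n$, where the $\xi_n\sim\mathcal N(0,\sigma^2I_2)$ are independent. Each $W_n$ is a sum of at most $h$ increments, one for each nonzero binary digit of $n$. Each $k\in[N]$ lies in at most $h$ of the intervals $(n^-,n]$, because those of equal length are disjoint. Let $\bar W_n$ be $W_n$ with each coordinate clipped to $[-\frac1{16},\frac1{16}]$. By the Gaussian tail bound,
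\begin{equation}\label{eq:clip}
\Pr[\bar W_n\ne W_n\text{ for some }n]\le4Ne^{-2h}\le2/T .
\end{equation}

Let $\chi,s_1,\dots,s_N$ be uniform signs, independent of each other and of the walk. At time $t=2n$, for $n\in[N]$, set
\[
1-\gamma_t=\rho_n:=\tfrac12+\chi\eps s_n,\qquad \gamma_tw_t(i)=\tfrac18+s_n\bar W_n(i)\quad(i=1,2).
\]
The third coordinate of $w_t$ takes the remaining mass, which is nonnegative because $\rho_n\in[\frac38,\frac58]$. All other $\gamma_t$ are zero. The only nonzero costs are, for $n\in[N]$,
\[
c_{2n+1}(x,u)=x(2)+s_nx(1)+\tfrac18\one^\top u-\tfrac14,\qquad c_{2n+2}(x,u)=x(2).
\]

By averaging over its random seed, we may assume that the controller is deterministic. Define
\[
y_n=\big(a_{2n},\,(1-a_{2n})a_{2n-1}\big),\qquad V=\sum_{t=1}^{2N}|a_{t+1}-a_t|,\qquad S=\sum_{n=1}^Na_{2n}.
\]
Since $x_{2n}(1)=a_{2n-1}$, the dynamics give
\begin{equation}\label{eq:obs}
\big(x_{2n+1}(1),x_{2n+1}(2)\big)=\rho_ny_n+\big(\tfrac18,\tfrac18\big)+s_n\bar W_n=\tfrac12y_n+\big(\tfrac18,\tfrac18\big)+s_n\big(\chi\eps y_n+\bar W_n\big).
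\end{equation}
We write $\E_\pm$ for expectation given $\chi=\pm1$.

\begin{lemma}\label{lem:hid-cost}
$\E_+[\reg_2]\ge\frac18\E_+V+\eps\,\E_+S-1$, and $\E_-[\reg_2]\ge\eps(N-\E_-S)-1$.
\end{lemma}

\begin{proof}
By \eqref{eq:obs} and the identity $x_{2n+2}(2)=(1-a_{2n+1})x_{2n+1}(1)$, the costs at times $2n+1$ and $2n+2$ add up to
\[
\rho_n\big[(1-a_{2n})a_{2n-1}+(1-a_{2n+1})a_{2n}\big]+\chi\eps a_{2n}+s_n\bar W_n(1)(a_{2n}-a_{2n+1})+Z_n,
\]
where
\[
Z_n=\bar W_n(1)+s_n\big[\bar W_n(2)+\tfrac12a_{2n}+\tfrac18+(1-a_{2n})\bar W_n(1)\big].
\]
We have $\E_\pm Z_n=0$, because $\bar W_n$ is symmetric and $s_n$ is independent of $(\chi,a_{2n},\bar W_n)$. In particular, given $\chi$, the policies of strength $0$ and $1$ have expected costs $0$ and $\chi\eps N$.

For the controller, $\sum_{t=1}^{2N}(1-a_{t+1})a_t\ge\sum_{t=1}^{2N}(a_t-a_{t+1})_+\ge(V-1)/2$. Since $\rho_n\ge3/8$ and $|\bar W_n(1)|\le1/16$, its expected cost is at least
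\[
\tfrac3{16}(\E_\pm V-1)-\tfrac1{16}\E_\pm V\pm\eps\,\E_\pm S .
\]
Compare with strength $0$ when $\chi=1$, and with strength $1$ when $\chi=-1$.
\end{proof}

\begin{lemma}\label{lem:hid-info}
If $\eps T\ge7$ and $\E_+V\le\eps T$, then $\E_-S-\E_+S\le N/8+4$.
\end{lemma}

\begin{proof}
The cost functions depend only on the signs $(s_n)_n$. By \eqref{eq:three-dyn} and \eqref{eq:obs}, the states and controls are therefore functions of these signs and of the vectors $\chi\eps y_n+\bar W_n$. These functions do not depend on $\chi$, and the controls up to time $2n$ use only the first $n-1$ vectors. Extend the functions to arbitrary inputs by playing the zero control once a reconstructed state leaves the simplex. Feed them the unclipped vectors $Y_n=\chi\eps y_n+W_n$, and let $\mathbb P'_\pm$ be the resulting law of $(s_n,Y_n)_{n\le N}$ given $\chi=\pm1$. This process coincides with the real one when no clipping occurs. By \eqref{eq:clip}, passing between the two changes the expectations of $V$ and $S$ by at most $2$.

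Set $Y_0=y_0=0$. Given the signs and $Y_1,\dots,Y_{n-1}$, the vector $Y_n$ is Gaussian with mean $Y_{n^-}+\chi\eps(y_n-y_{n^-})$ and covariance $\sigma^2I_2$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\mathbb P'_+\,\|\,\mathbb P'_-)=\frac{2\eps^2}{\sigma^2}\,\E'_+\sum_{n=1}^N\|y_n-y_{n^-}\|_2^2 .
\]
As $y_n\in[0,1]^2$, we have $\|y_n-y_{n^-}\|_2^2\le\sum_{k\in(n^-,n]}\|y_k-y_{k-1}\|_1$. Moreover $\|y_1\|_1\le1$, and for $k\ge2$,
\[
\|y_k-y_{k-1}\|_1\le2|a_{2k}-a_{2k-2}|+|a_{2k-1}-a_{2k-3}| .
\]
Hence $\sum_n\|y_n-y_{n^-}\|_2^2\le h(1+3V)$. By assumption, $1+3\E'_+V\le7+3\eps T\le4\eps T$. The relative entropy is thus at most $8192\,\eps^3h^3T=1/32$. By Pinsker's inequality, $\mathbb P'_+$ and $\mathbb P'_-$ are within total variation distance $1/8$. Since $0\le S\le N$, we get $\E'_-S-\E'_+S\le N/8$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
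Take $T$ large enough that $\eps T\ge7$. If $\E_+V>\eps T$, Lemma~\ref{lem:hid-cost} gives $\E_+[\reg_2]+\E_-[\reg_2]\ge\eps T/8-2$. Otherwise, Lemmas~\ref{lem:hid-cost} and~\ref{lem:hid-info} bound the same sum from below by $\eps(7N/8-4)-2$. In both cases $\E[\reg_2]=\Omega(\eps T)=\Omega(T^{2/3}/\log T)$.
\end{proof}

\section{Discussion}

Two questions remain open. First, we do not know whether the additive $\log T$ in Theorem~\ref{thm:main}(a) can be removed. It comes from the grid, and it affects the rate only when $\log T\gg d\log d$. Second, Theorem~\ref{thm:hidden} rules out $\sqrt T$ regret when $\gamma_t$ is hidden, but it does not determine the optimal rate in that model. Its proof uses a variable strength, and so it does not cover systems with fixed strength.

\end{document}
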